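# Defeasible RDFS under Rational Closure: Quadratic Time, Matrix Multiplication Time and P-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational Closure (RC) is a standard way of reasoning with exceptions. Casini and Straccia have carried it over to $\rho df_\bot$, a core of RDFS extended with disjointness. They proved that entailment from a graph with $m$ triples is decidable in polynomial time, with an analysis that gives $O(m^4)$.

We strengthen this theorem. For ground graphs, in the word RAM model: (i) classical entailment of a triple is decidable in linear time, which answers a question of those authors; (ii) the RC ranking can be computed in time $O(m^2/\log m)$, after which each query takes linear time; (iii) all entailed triples can be listed in time $O(m^2)$, which is optimal in the worst case; (iv) in terms of the number of terms, and apart from reading the input, listing the entailed defeasible triples has the same exponent as Boolean matrix multiplication; and (v) entailment is P-complete, and it becomes NL-complete or $\mathrm{SAC}^j$-complete when the finite ranks are bounded by a constant or by $\lceil\log m\rceil^j$, respectively.

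## 1 Introduction

*Rational Closure* (RC) [3, 4] orders default statements by how exceptional their subjects are, and answers a query with the defaults of the appropriate rank. Casini and Straccia [1] have defined it for $\rho df_\bot$, which adds disjointness of classes and of properties to the RDFS fragment $\rho df$ [2].

**Example 1.1.** Suppose that whales are mammals, orcas are whales, and nothing is both aquatic and terrestrial. Suppose also that mammals are usually terrestrial and whales are usually aquatic. RC recognises whales as exceptional mammals and concludes that orcas are usually aquatic. □

The main theorem of [1] is that the resulting relation, called *minimal entailment*, is decidable in polynomial time. Let a graph have $m$ triples, of which $m_d$ are defeasible. The procedures of [1] rank it with $O(m_d^2)$ classical entailment tests, each charged $O(m^2)$ time. A defeasible query then costs another $O(m_dm^2)$. That paper asks whether the classical test can be done in time $O(m\log m)$, and lists parallelisation as future work.

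A linear-time classical test alone would leave a cubic bound. We avoid the repeated tests altogether. Ranks never increase along an inclusion, whether strict or defeasible. It follows that a finite rank is either the largest rank among the immediate superclasses or one more, once cycles are contracted. A single pass therefore ranks the whole graph.

Let $G$ be a ground graph with $m$ triples and $n$ terms, $k$ of which are subjects of disjointness triples. Our results, with running times on a word RAM, are as follows.

- Classical entailment of a triple is decidable in time $O(m)$ (Theorem 2.2).
- The ranking takes time $O(m+mk/\log m)$, and each query then takes time $O(m)$. For hierarchies of any fixed depth, the ranking exponent is strictly below 2 (Theorem 3.10).
- The *entire* closure can be listed in time $O(m^2)$, the cost that [1] assigns to one classical test. This is optimal in the worst case (Theorem 3.10).
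- If Boolean matrices can be multiplied in time $O(n^\alpha)$ with $\alpha>2$, then all entailed defeasible triples can be listed in time $O(m+n^\alpha)$, however many ranks there are. The converse holds too (Theorem 3.10).
- Minimal entailment is P-complete, so it is not in NC unless $\mathrm{NC}=\mathrm P$. It is complete for NL, LOGCFL and $\mathrm{SAC}^j$ when the finite ranks are bounded by a constant, $\lceil\log m\rceil$ and $\lceil\log m\rceil^j$, respectively (Theorem 3.12).

We do not prove an unconditional superlinear lower bound for a single query. For that problem we give reductions from cycle and triangle detection (Proposition 3.11).

Section 2 treats classical $\rho df_\bot$ and Section 3 its defeasible extension. Section 4 applies the results to the inheritance-based closure of [1]. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the appendices.

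## 2 $\rho df_\bot$ Graphs

### 2.1 Syntax and Deductive System

The *reserved words* are $\mathsf{sp},\mathsf{sc},\mathsf{type},\mathsf{dom},\mathsf{range},\bot_{\mathsf c},\bot_{\mathsf p}$. By a *term* we mean a URI or literal other than these. A *strict triple* $(s,p,o)$ has terms $s,o$ as subject and object, and a term or reserved word $p$ as predicate. A *strict graph* is a finite set of strict triples. All graphs are ground, that is, without blank nodes.

We write $F\vdash\tau$ if $\tau$ can be obtained from $F$ by the following rules, numbered as in [1].

| Rule | Premises | Conclusion |
|---|---|---|
| (2a) | $(A,\mathsf{sp},B),(B,\mathsf{sp},C)$ | $(A,\mathsf{sp},C)$ |
| (2b) | $(A,\mathsf{sp},B),(X,A,Y)$ | $(X,B,Y)$ |
| (3a) | $(A,\mathsf{sc},B),(B,\mathsf{sc},C)$ | $(A,\mathsf{sc},C)$ |
| (3b) | $(A,\mathsf{sc},B),(X,\mathsf{type},A)$ | $(X,\mathsf{type},B)$ |
| (4a) | $(A,\mathsf{dom},B),(X,A,Y)$ | $(X,\mathsf{type},B)$ |
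| (4b) | $(A,\mathsf{range},B),(X,A,Y)$ | $(Y,\mathsf{type},B)$ |
| (5a) | $(A,\bot_{\mathsf c},B)$ | $(B,\bot_{\mathsf c},A)$ |
| (5b) | $(A,\bot_{\mathsf c},B),(C,\mathsf{sc},A)$ | $(C,\bot_{\mathsf c},B)$ |
| (5c) | $(A,\bot_{\mathsf c},A)$ | $(A,\bot_{\mathsf c},B)$ |
| (7a) | $(A,\mathsf{dom},C),(B,\mathsf{dom},D),(C,\bot_{\mathsf c},D)$ | $(A,\bot_{\mathsf p},B)$ |

Rules (6a)–(6c) are (5a)–(5c) with $\bot_{\mathsf p},\mathsf{sp}$ in place of $\bot_{\mathsf c},\mathsf{sc}$. Rule (7b) is (7a) with $\mathsf{range}$ in place of $\mathsf{dom}$. The letters range over the terms of the graph and the query. Every term may name both a class and a property, as (5c) and (6c) presuppose. The system is sound and complete, and each strict graph has a canonical model that satisfies exactly its derivable triples [1, Sect. 2.3].

**Remark 2.1.** We use a RAM with words of $\Theta(\log m)$ bits, assume $m\ge2$, and take terms to be integers of magnitude $O(m)$. Other names can be brought to this form by sorting, with $O(m\log m)$ comparisons. All our algorithms are deterministic.

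### 2.2 Derivations as Paths

**Definition 2.1 (Network).** The *network* of a strict graph has three nodes $a^c,a^r,a^p$ for each term $a$. Its arcs and its *forbidden pairs* are as follows.

| Triple | Contribution |
|---|---|
| $(a,\mathsf{sc},b)$ | arcs $a^c\to b^c$ and $a^r\to b^r$ |
| $(a,\mathsf{sp},b)$ | arc $a^p\to b^p$ |
| $(a,\mathsf{dom},b)$ | arc $a^p\to b^c$ |
| $(a,\mathsf{range},b)$ | arc $a^p\to b^r$ |
| $(a,\bot_{\mathsf c},b)$ | forbidden pairs $\{a^c,b^c\}$ and $\{a^r,b^r\}$ |
| $(a,\bot_{\mathsf p},b)$ | forbidden pair $\{a^p,b^p\}$ |

The two members of a forbidden pair may coincide. A set of nodes is *inconsistent* if it includes a forbidden pair.

The second copy of the class hierarchy keeps domains and ranges apart. Paths may be empty and may repeat arcs. We write $\mathrm{Reach}(Y)$ for the set of nodes reachable from $Y$.

**Lemma 2.1.** *Let $F$ be a strict graph.*

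1. *$F\vdash(a,\mathsf{sc},b)$ iff there is a non-empty path from $a^c$ to $b^c$. The same holds for $\mathsf{sp}$ with $a^p,b^p$.*
2. *$F\vdash(a,\bot_{\mathsf c},b)$ iff $\mathrm{Reach}(\{a^c,b^c\})$ is inconsistent. The same holds for $\bot_{\mathsf p}$ with $a^p,b^p$.*
3. *For a term $q$, $F\vdash(x,q,y)$ iff $q^p$ is reachable from some $e^p$ with $(x,e,y)\in F$.*
4. *$F\vdash(x,\mathsf{type},b)$ iff $b^c$ is reachable from some $a^c$ with $(x,\mathsf{type},a)\in F$, or $b^c$ is reachable from some $e^p$ with $(x,e,y)\in F$, or $b^r$ is reachable from some $e^p$ with $(y,e,x)\in F$.*
5. *A $\mathsf{dom}$ or $\mathsf{range}$ triple is derivable iff it belongs to $F$.*

The network has size $O(m)$, and each condition takes at most two graph searches and a scan of $F$. This answers the question in [1, Sect. 3.7].

**Theorem 2.2.** *For a strict graph $F$ with $m$ triples and a strict triple $\tau$, whether $F\vdash\tau$ can be decided in time $O(m)$.*

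## 3 Defeasible $\rho df_\bot$

### 3.1 Syntax and Semantics

A *defeasible triple* has the form $\langle a,\mathsf{sc},b\rangle$ or $\langle a,\mathsf{sp},b\rangle$. A *defeasible graph* $G=G^{str}\cup G^{def}$ consists of a strict graph and a finite set of defeasible triples. For $\delta=\langle a,\mathsf{sc},b\rangle$ we put
$$\delta^s=(a,\mathsf{sc},b),\qquad \delta^\bot=(a,\bot_{\mathsf c},a),$$
and likewise for $\mathsf{sp}$, with $\bot_{\mathsf p}$.

An interpretation enters the semantics of [1] only through the strict triples it satisfies. By soundness and the canonical model construction, we identify interpretations with the sets $I$ of strict triples that are closed under $\vdash$.

A *ranked interpretation* assigns to each $I$ a rank in $\mathbb N\cup\{\infty\}$, so that the finite ranks used form a non-empty initial segment of $\mathbb N$. It satisfies a strict triple if every $I$ of finite rank contains it. It satisfies a defeasible triple $\delta$ if $\delta^s\in I$ for every $I$ that has least finite rank among those not containing $\delta^\bot$. Each $G$ has a pointwise least ranked model. We write $G\models_{\min}\tau$ if that model satisfies $\tau$.

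The ranking of [1] is the sequence
$$D_0=G^{def},\qquad F_i=G^{str}\cup\{\delta^s:\delta\in D_i\},\qquad D_{i+1}=\{\delta\in D_i: F_i\vdash\delta^\bot\},$$
with fixed point $D_\infty$. For any defeasible triple $\delta$, let $h(\delta)$ be the least $i$ with $F_i\nvdash\delta^\bot$, or $\infty$ if there is none.

**Proposition 3.1** ([1, Sect. 3.5])**.**

1. *For a defeasible triple $\delta$, $G\models_{\min}\delta$ iff $h(\delta)=\infty$ or $F_{h(\delta)}\vdash\delta^s$.*
2. *For a strict triple $\tau$, $G\models_{\min}\tau$ iff $G'\vdash\tau$, where $G'=G^{str}\cup\{\delta^\bot:\delta\in D_\infty\}$.*

**Remark 3.1.** The list of sets tested by the pseudo-code of [1] must be read as including the fixed point. In the penguin example of [1, Sect. 3.2], for instance, $D_1=D_\infty=\emptyset$ and penguins have height 1. To settle the indexing, Appendix B includes a short proof of the proposition as stated here.

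### 3.2 Exceptionality

The network of $G$ is that of $F_0$. An arc is *strict* if it comes from $G^{str}$, and *defeasible* otherwise. Let $V_0$ be the set of all nodes, and define:

- $H_i$ consists of the strict arcs and the defeasible arcs with tail in $V_i$;
- $V_{i+1}$ is the set of nodes $v$ such that $\mathrm{Reach}_{H_i}(v)$ is inconsistent.

Both sequences decrease, by induction. The *height* of a node is $h(v)=\sup\{i:v\in V_i\}$. The *source* and *target* of $\langle a,\mathsf{sc},b\rangle$ are $a^c$ and $b^c$. Those of $\langle a,\mathsf{sp},b\rangle$ are $a^p$ and $b^p$.

**Lemma 3.2.** *$H_i$ is the set of arcs of the network of $F_i$, and $h(\delta)$ is the height of the source of $\delta$.*

*Proof.* The first claim holds for $i=0$. Assume it for $i$. By Lemma 2.1(2), the source of $\delta$ is in $V_{i+1}$ iff $F_i\vdash\delta^\bot$. By symmetry, $a^r\in V_{i+1}$ iff $a^c\in V_{i+1}$. Hence $H_{i+1}$ consists of the strict arcs and the arcs of $D_{i+1}$. The same equivalence gives the second claim. □

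We write $v\succeq u$ if $u$ is reachable from $v$ in $H_0$.

**Lemma 3.3.** *If $v\succeq u$, then $h(v)\ge h(u)$.*

*Proof.* Let $v\to u$ be an arc. We show by induction that $u\in V_i$ implies $v\in V_i$. This is trivial for $i=0$. If $u\in V_{i+1}$, then $u\in V_i$, so $v\in V_i$ and the arc belongs to $H_i$. Thus $\mathrm{Reach}_{H_i}(v)$ includes the inconsistent set $\mathrm{Reach}_{H_i}(u)$. □

This lets us describe all levels of the ranking by relations that do not depend on the level. Let $L^+(u)$ be the set of nodes reachable from $u$ by a non-empty path whose arcs after the first are all strict. Let $L(u)=\{u\}\cup L^+(u)$. Two nodes $u,u'$, possibly equal, *clash* if there is a forbidden pair $\{x,x'\}$ with $x\in L(u)$ and $x'\in L(u')$.

**Lemma 3.4.** *For $v\in V_i$,*
$$\mathrm{Reach}_{H_i}(v)=\bigcup\{L(u): v\succeq u,\ u\in V_i\}.$$
*Consequently, an arbitrary node $v$ belongs to $V_{i+1}$ iff $v\succeq u$ and $v\succeq u'$ for some clashing $u,u'\in V_i$.*

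*Proof.* Let $v\succeq u\in V_i$. By Lemma 3.3, a path from $v$ to $u$ stays in $V_i$, so it is a path of $H_i$. All arcs leaving $u$ are in $H_i$ too. Hence $L(u)\subseteq\mathrm{Reach}_{H_i}(v)$.

Conversely, take a path of $H_i$ starting at $v$. Let $u$ be the tail of its last defeasible arc, or $u=v$ if it has none. Then $v\succeq u\in V_i$, and the path ends in $L(u)$.

Both sides of the last claim imply $v\in V_i$. The claim follows because a union of sets $L(u)$ is inconsistent iff two of the nodes $u$, possibly equal, clash. □

### 3.3 The Ranking Procedure

By Lemma 3.3, $h$ is constant on each strongly connected component of $H_0$. We extend $h$, $\succeq$ and clashing to components, with $L(C)=\bigcup_{u\in C}L(u)$. A *successor* of $C$ is another component entered by an arc from $C$. Let $\mu(C)$ be the largest height of a successor, or $0$ if there is none. Put
$$Z(C)=L(C)\cup\bigcup\{L(C'): C\succeq C',\ C'\ne C,\ h(C')=\mu(C)\}.$$

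**Lemma 3.5.** *If $\mu(C)=\infty$ or $L(C)$ is inconsistent, then $h(C)=\infty$. Otherwise $h(C)=\mu(C)+1$ if $Z(C)$ is inconsistent, and $h(C)=\mu(C)$ if it is not.*

*Proof.* Write $\mu=\mu(C)$. By Lemma 3.3, $h(C)\ge\mu$, and all other components reachable from $C$ have height at most $\mu$. If $L(C)$ is inconsistent, Lemma 3.4 gives $C\subseteq V_i$ for all $i$, by induction.

Now let $\mu$ be finite and $L(C)$ consistent. By Lemma 3.4, each node of $C$ reaches exactly $Z(C)$ in $H_\mu$. If this set is consistent, then $h(C)=\mu$. Otherwise $C\subseteq V_{\mu+1}$. By the same lemma, each node of $C$ then reaches exactly the consistent set $L(C)$ in $H_{\mu+1}$, so $h(C)=\mu+1$. □

The sets need not be stored in full. Let $W$ consist of the at most $3k$ copies of subjects of disjointness triples. The *signature* of a set $Y$ of nodes is the pair
$$\sigma(Y)=\big(Y\cap W,\ \{w\in W:\{w,y\}\text{ is forbidden for some }y\in Y\}\big),$$
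stored as two bit vectors. The signature of a union is the bitwise disjunction of the signatures. Every forbidden pair meets $W$, so $Y$ is inconsistent iff the two parts of $\sigma(Y)$ intersect. We then call the signature inconsistent too.

> **Procedure** $\mathtt{OnePassRanking}(G)$
>
> **Input:** a defeasible graph $G$. **Output:** the heights of all nodes.
>
> 1. Compute the components $C$ of $H_0$ and the signatures $\lambda_C=\sigma(L(C))$.
> 2. For each $C$, successors first, compute $\mu=\mu(C)$ and do the following.
>    - If $\mu=\infty$ or $\lambda_C$ is inconsistent, set $h(C):=\infty$ and go to the next component.
>    - Set $\zeta:=\lambda_C\vee\bigvee\{\rho_{C'}: C'\text{ is a successor of }C,\ h(C')=\mu\}$.
>    - If $\zeta$ is inconsistent, set $h(C):=\mu+1$ and $\rho_C:=\lambda_C$. Otherwise set $h(C):=\mu$ and $\rho_C:=\zeta$.

**Proposition 3.6.** *$\mathtt{OnePassRanking}$ computes all heights in time $O(m+mk/\log m)$.*

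*Proof.* For $C$ of finite height, let
$$R(C)=\bigcup\{L(C'):C\succeq C',\ h(C')=h(C)\}.$$
We show by induction that the heights are correct and that $\rho_C=\sigma(R(C))$. By Lemma 3.3, any other component of height $\mu$ that is reachable from $C$ is reached through a successor of height $\mu$. Hence $\zeta=\sigma(Z(C))$, and $h(C)$ is correct by Lemma 3.5. Moreover, $R(C)=Z(C)$ if $h(C)=\mu$, and $R(C)=L(C)$ if $h(C)=\mu+1$.

Components and their order are found in linear time. For line 1, contract the components of the digraph of strict arcs, and propagate signatures against the arcs in topological order. This gives, for each node, the signature of the set it reaches by strict arcs. One more disjunction for each node and each arc of $H_0$ gives all $\lambda_C$. Line 2 performs a constant number of operations for each component and arc. In total there are $O(m)$ operations on signatures, each costing $O(1+k/\log m)$. □

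**Example 3.1 (Example 1.1 cont.).** We omit superscripts. The set $L(\mathit{mammal})=\{\mathit{mammal},\mathit{terrestrial}\}$ is consistent, and $\mathit{mammal}$ has height 0. The set $L(\mathit{whale})=\{\mathit{whale},\mathit{mammal},\mathit{aquatic}\}$ is consistent, but $Z(\mathit{whale})$ also contains $\mathit{terrestrial}$. So $\mathit{whale}$ has height 1 and passes on only $L(\mathit{whale})$. Then $Z(\mathit{orca})=\{\mathit{orca}\}\cup L(\mathit{whale})$ is consistent, and $\mathit{orca}$ has height 1. □

For dense graphs we use matrix multiplication. Fix $\alpha>2$ such that $n\times n$ Boolean matrices can be multiplied in time $O(n^\alpha)$. One may take $\alpha=2.372$ [19], and the recent preprint [20] allows every $\alpha>9/4$. Each test in Lemma 3.5 depends on the outcomes of earlier tests. Nevertheless, the tests can be grouped into matrix products whose total cost is $O(n^\alpha)$.

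**Proposition 3.7.** *All heights can be computed in time $O(m+n^\alpha)$.*

For shallow hierarchies the exponent in $m$ drops below 2.

**Proposition 3.8.** *Fix $d\ge1$. If no path in the network has more than $d$ arcs, all heights can be computed in time $O(m^{2-1/(d+1)})$.*

### 3.4 Decision Procedures

**Lemma 3.9.** *Let $\delta$ have source $s$ and target $t$. If $h(s)=\infty$, then $G\models_{\min}\delta$. Otherwise the following are equivalent:*

1. *$G\models_{\min}\delta$;*
2. *$H_{h(s)}$ has a non-empty path from $s$ to $t$;*
3. *there is a node $u$ with $s\succeq u$, $h(u)=h(s)$ and $t\in L^+(u)$.*

*Proof.* The first claim and the equivalence of 1 and 2 follow from Proposition 3.1 and Lemmas 2.1 and 3.2. Given a path as in 2, let $u$ be the tail of its last defeasible arc, or $u=s$ if it has none. Then $t\in L^+(u)$ and $h(u)\ge h(s)$, with equality by Lemma 3.3. Conversely, given $u$ as in 3, all nodes on a path from $s$ to $u$ have height $h(s)$. All arcs leaving them are therefore in $H_{h(s)}$, which gives 2. □

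We can now state the main theorem.

**Theorem 3.10.** *Let $G$ be a ground defeasible graph with $m$ triples and $n$ terms, $k$ of which are subjects of disjointness triples.*

1. *After preprocessing in time*
$$O\big(m+\min\{mk/\log m,\ n^\alpha\}\big)\subseteq O(m^2/\log m),$$
*whether $G\models_{\min}\tau$ can be decided in time $O(m)$ for each strict or defeasible triple $\tau$. If no path in the network has more than $d$ arcs, for a fixed $d\ge1$, then preprocessing time $O(m^{2-1/(d+1)})$ also suffices.*
2. *All minimally entailed triples over the terms of $G$ can be listed in time $O(m^2)$. There are graphs that entail $\Omega(m^2)$ such triples.*
3. *All minimally entailed defeasible triples over the terms of $G$ can be listed in time $O(m+n^\alpha)$. Conversely, an $O(m+n^\beta)$ algorithm for this task, with $\beta\ge2$, multiplies Boolean matrices in time $O(n^\beta)$.*

*Proof.* 1. Compute the heights by Proposition 3.6, 3.7 or 3.8. They determine $D_\infty$ and hence $G'$, which has at most $m$ triples. Query terms outside $G$ give isolated nodes of height 0. A defeasible query needs one search in $H_{h(s)}$, by Lemma 3.9. A strict query is answered by applying Theorem 2.2 to $G'$.

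2\. One search for each source lists the defeasible triples. For the strict ones, apply Lemma 2.1 to $G'$. A constant number of searches for each subject lists the $\mathsf{sc}$, $\mathsf{sp}$ and $\mathsf{type}$ triples. One search for each pair $(x,y)$ that occurs as subject and object in $G'$ lists the triples whose predicate is a term.

For disjointness, first determine for each node $v$ whether $\mathrm{Reach}(v)$ is inconsistent. The set $\mathrm{Reach}(\{v,w\})$ is inconsistent iff $\mathrm{Reach}(v)$ is, or $\mathrm{Reach}(w)$ is, or $w$ reaches a node that forms a forbidden pair with a member of $\mathrm{Reach}(v)$. For fixed $v$, one forward and one backward search find all such $w$. Altogether we use $O(m)$ searches. For the lower bound, a chain of $m$ defeasible $\mathsf{sc}$ triples entails $m(m+1)/2$ defeasible triples.

3\. Reflexive transitive closures take time $O(n^\alpha)$ [9]. Let $E$ be the matrix of the relation "$s\succeq u$ and $h(s)=h(u)$". Let $A$ be the adjacency matrix of $H_0$, and $S^*$ the reflexive transitive closure of the strict arcs. Condition 3 of Lemma 3.9 is the entry $(s,t)$ of the Boolean product $EAS^*$.

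Conversely, given Boolean matrices $P,P'$, take the triples $\langle x_i,\mathsf{sc},y_j\rangle$ with $P_{ij}=1$ and $\langle y_j,\mathsf{sc},z_l\rangle$ with $P'_{jl}=1$. All heights are 0, so $\langle x_i,\mathsf{sc},z_l\rangle$ is entailed iff $(PP')_{il}=1$. □

### 3.5 Computational Complexity

Call $G$ *simple* if it consists of $\bot_{\mathsf c}$ triples and an acyclic set of defeasible $\mathsf{sc}$ triples, and all heights are finite. A single query on a simple graph with two ranks already encodes cycle detection.

**Proposition 3.11.** *Consider minimal entailment of one defeasible triple from simple graphs whose heights are all 0 or 1.*

1. *If it is decidable in time $O(m^\beta)$ with $\beta\ge1$, then for every fixed $\ell\ge3$, a cycle of length $\ell$ in a digraph with $m$ arcs can be detected in time $O(m^\beta\log m)$.*
2. *If it is decidable in time $O(n^\beta)$ with $\beta\ge2$, then a triangle in a graph with $n$ vertices can be detected in time $O(n^\beta)$.*

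Thus an exponent $\beta<2$ in part 1 would refute the $k$-Cycle Hypothesis (see [18]), according to which no exponent below 2 works for all cycle lengths.

We turn to parallel computation. $\mathrm{SAC}^j$ is the class of problems with logspace-uniform circuits of polynomial size and depth $O(\log^j)$, built from binary conjunctions and unbounded disjunctions, with negations only at the inputs. We use the following known facts: $\mathrm{NL}\subseteq\mathrm{LOGCFL}=\mathrm{SAC}^1$ [15], and NL and all $\mathrm{SAC}^j$ with $j\ge1$ are closed under complement [16, 17]. Clearly $\mathrm{SAC}^j\subseteq\mathrm{NC}^{j+1}$.

**Theorem 3.12.** *Under logspace reductions, deciding $G\models_{\min}\tau$ for ground $G$ is*

1. *P-complete in general;*
2. *$\mathrm{SAC}^j$-complete on graphs whose finite heights are at most $\lceil\log m\rceil^j$, for each fixed $j\ge1$;*
3. *NL-complete on graphs whose finite heights are at most a fixed constant.*

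*In 2 and 3 the bound is a promise on the input. Hardness holds already for simple graphs.*

By Lemma 2.1, classical entailment is in NL. The additional hardness in 1 and 2 therefore comes from the ranking.

## 4 Inheritance Networks Based Closure

Under RC, an exceptional class loses all defaults of lower rank. To recover some of them, Casini and Straccia [1, Sect. 4] define a second relation $\vdash_{in}$.

As they do, assume that $G^{str}$ already contains all minimally entailed strict triples, so that $m$ counts these too. View each triple as an edge from its subject to its object. Let $\Delta_{a,b}$ be the set of defeasible triples on paths from $a$ to $b$. The graph $G_{in}$ is obtained from $G$ by adding each $\langle a,*,b\rangle$, with $*\in\{\mathsf{sc},\mathsf{sp}\}$, that is minimally entailed by $G^{str}\cup\Delta_{a,b}$. Then $G\vdash_{in}\tau$ means $G_{in}\models_{\min}\tau$.

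The definition in [1] forbids repeated triples on a path, whereas the complexity analysis there determines $\Delta_{a,b}$ by reachability tests. We follow the latter and allow repetitions. The bound given in [1] for computing $G_{in}$ is $O(m_dm^4)$.

**Corollary 4.1.** *Under these conventions, $G_{in}$ can be computed and $G\vdash_{in}\tau$ decided in time $O(nm(1+k/\log m))\subseteq O(m^3/\log m)$.*

*Proof.* Fix $b$. Let $G_b$ consist of $G^{str}$ and the defeasible triples whose object reaches $b$ in $G$. In the network of $G_b$, every node reachable from a copy of $a$ is a copy of a term reachable from $a$ in $G$. The defeasible arcs leaving such nodes therefore come from $\Delta_{a,b}$. So the networks of $G_b$ and of $G^{str}\cup\Delta_{a,b}$ agree on the part reachable from the copies of $a$. The heights of these copies and the test of Lemma 3.9 depend only on that part. Hence one ranking of $G_b$ serves for all $a$.

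For a fixed target $t$, all sources satisfying condition 3 of Lemma 3.9 are found in time $O(m)$. Search backwards from $t$ along strict arcs, take one backward step along any arc, and continue along arcs whose ends have equal height. Thus $n$ rankings and $O(n)$ searches give $G_{in}$. This graph has at most $m+2n^2=O(nm)$ triples and the same $k$, so Theorem 3.10 answers the query within the stated bound. □

## 5 Related Work

The closest work is [1], to which the logic, the semantics and Proposition 3.1 are due. Its ranking procedure follows the iterated exceptionality test of Lehmann and Magidor [3] and Pearl [4]. The same scheme underlies RC for $\mathcal{ELO}_\bot$ [6] and the recent treatment of DL-Lite [7], where the inner loop of the ranking is charged a quadratic number of subsumption tests. The $\mathrm{AC}^0$ bound in [7] concerns data complexity, while here the schema is part of the input. Eiter and Lukasiewicz [5] show that RC for propositional Horn defaults is P-complete. In that setting classical inference is already P-complete.

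Reasoning by graph search is established for $\rho df$ [2] and OWL 2 QL [8], and Lemma 2.1 adapts it to the disjointness rules. The scheduling of matrix products in Proposition 3.7 is in the spirit of Valiant's parsing algorithm [10]. Proposition 3.8 uses the separation of high and low degrees by Alon, Yuster and Zwick [12]. Buss, Kullmann and Vassilevska Williams [13] reduce cycle detection to finding forced literals of binary clauses. Proposition 3.11 is a reduction of the same kind, with a gadget that produces one defeasible query.

The recurrence in Lemma 3.5 generalises that of Strahler numbers. Ganardi and Lohrey [14] prove that computing the Strahler number of a tree given as a DAG is P-complete. Our hardness proof shares with theirs the simulation of monotone circuits by this recurrence.

## 6 Brief Conclusions

**Contribution.** For ground defeasible $\rho df_\bot$ graphs, we have lowered the bound for minimal entailment from $O(m^4)$ to $O(m^2/\log m)$. The whole closure can be listed in optimal quadratic time, and its defeasible part in matrix multiplication time. We have also determined how the parallel complexity of entailment depends on the number of ranks.

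**Future Work.** Whether one query can always be decided in time $O(m^{2-\varepsilon})$ remains open, and Proposition 3.11 shows what such an algorithm would have to achieve. Other questions are whether the factor $n$ in Corollary 4.1 can be removed, and how far the one-pass ranking extends to the DL-Lite languages of [7].

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** Subjects and objects are never reserved words. So rule (2b) only concludes triples whose predicate is a term, and the premise $(X,A,Y)$ of (2b), (4a) and (4b) is always such a triple. Part 5 follows, since no rule concludes a $\mathsf{dom}$ or $\mathsf{range}$ triple. Only (3a) and (2a) conclude $\mathsf{sc}$ and $\mathsf{sp}$ triples, which gives part 1. Only (2b) concludes a triple whose predicate is a term, which gives part 3. A derivable $\mathsf{type}$ triple results from zero or more uses of (3b), starting from a member of $F$ or a conclusion of (4a) or (4b). These are the three cases of part 4.

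For the "only if" direction of part 2, use induction on derivations. A member of $F$ gives a forbidden pair directly. Under rules (5) and (6), the reachable set of the conclusion includes that of the disjointness premise. For (5b) and (6b) this uses part 1. Under (7a), $\mathrm{Reach}(\{A^p,B^p\})$ includes $\mathrm{Reach}(\{C^c,D^c\})$. Under (7b), it includes the isomorphic set $\mathrm{Reach}(\{C^r,D^r\})$.

For the "if" direction, consider classes first. Let $\{x^c,y^c\}$ be forbidden, with $x^c$ reachable from $a_1^c$ and $y^c$ reachable from $a_2^c$, where $a_1,a_2\in\{a,b\}$. Applying (5a) and (5b) backwards along the two paths derives $(a_1,\bot_{\mathsf c},a_2)$. If $a_1\ne a_2$, this is the required triple up to (5a). If $a_1=a_2$, apply (5c) and, if needed, (5a).

For properties, a forbidden pair of $p$-copies is treated in the same way with rules (6). Suppose instead that the pair consists of $c$-copies. The two paths then use arcs that come from triples $(e,\mathsf{dom},x)$ and $(f,\mathsf{dom},y)$, and $\mathrm{Reach}(\{x^c,y^c\})$ is inconsistent. The class case gives $(x,\bot_{\mathsf c},y)$, and (7a) gives $(e,\bot_{\mathsf p},f)$. Each of $e^p,f^p$ is reachable from $a^p$ or $b^p$, so rules (6) finish the derivation as before. For $r$-copies, use (7b). □

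## Appendix B. Proofs for Section 3

**Proof of Proposition 3.1.** Say that $I$ *respects* $\delta$ if it contains $\delta^s$ or $\delta^\bot$. Let $r^*(I)$ be the least $i$ such that $I\supseteq G^{str}$ and $I$ respects all members of $D_i$, or $\infty$ if there is none.

*Claim. If $r^*(I)\le i$, then $I$ respects every $\delta$ with $F_i\vdash\delta^s$, and $I$ contains every disjointness triple derivable from $F_i$.*

Both parts hold for members of $F_i$, and we use induction on derivations. Let $I$ respect $\langle a,\mathsf{sc},b\rangle$ and $\langle b,\mathsf{sc},c\rangle$, and suppose $(a,\bot_{\mathsf c},a)\notin I$. Then $(a,\mathsf{sc},b)\in I$. By (5a) and (5b), $(b,\bot_{\mathsf c},b)\notin I$. So $(b,\mathsf{sc},c)\in I$, and $(a,\mathsf{sc},c)\in I$. The case of $\mathsf{sp}$ is the same. For disjointness, only the inclusion premise of (5b) or (6b) can be missing from $I$. If $(C,\mathsf{sc},A)$ is missing, then $(C,\bot_{\mathsf c},C)\in I$, and (5c) gives the conclusion. Rule (6b) is treated likewise. This proves the claim.

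By the claim, every $I$ without $\delta^\bot$ has $r^*(I)\ge h(\delta)$. If $h(\delta)$ is finite, the deductive closure of $F_{h(\delta)}$ attains this bound. Together with the claim, this shows that $r^*$ satisfies $\delta$ iff $h(\delta)=\infty$ or $F_{h(\delta)}\vdash\delta^s$. Each $\delta\in G^{def}$ belongs to $D_{h(\delta)}$, so $r^*$ satisfies $G$.

Let $r$ be any assignment of ranks that satisfies $G$, possibly with gaps. We show by induction on $i$ that $r(I)\le i$ implies $r^*(I)\le i$. Such an $I$ includes $G^{str}$. Let $\delta\in D_i$ with $\delta^\bot\notin I$. Every $J$ with $r(J)<i$ has $r^*(J)\le i-1$, so it contains $\delta^\bot$ by the claim. Thus $I$ has least $r$-rank among the sets without $\delta^\bot$, and $\delta^s\in I$. Hence $r^*\le r$. Closing a gap in $r^*$ would preserve satisfaction and lower some rank, so $r^*$ has no gaps. It is therefore the least ranked model, which proves part 1.

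If $r^*(I)$ is finite, the claim gives $\delta^\bot\in I$ for all $\delta\in D_\infty$, so $I\supseteq G'$. Conversely, every $I\supseteq G'$ respects $D_\infty$ and so has finite rank. This proves part 2. □

**Proof of Proposition 3.7.** Number the components $C_1,\dots,C_N$ with successors first. By adding isolated nodes we may assume that $N=O(n)$ is a power of two. Let $T(c,a)=1$ iff $C_c\succeq C_a$, and let $K(a,b)=1$ iff $C_a$ and $C_b$ clash.

The matrix $T$ is a reflexive transitive closure. The matrix $\Lambda$, with $\Lambda(a,x)=1$ iff $x\in L(C_a)$, is obtained from the closure of the strict arcs by two products. Finally $K=\Lambda X\Lambda^{\mathsf T}$, where $X$ is the symmetric matrix of forbidden pairs. All of this takes time $O(m+n^\alpha)$ [9].

Define
$$K'(a,b)=1\iff b\le a,\ K(a,b)=1\text{ and }h(C_a)=h(C_b),$$
$$Q(c,a)=\bigvee_b\big(T(c,b)\wedge K'(a,b)\big)\qquad(a<c).$$
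Row $a$ of $K'$ can be filled in time $O(N)$ as soon as $h(C_1),\dots,h(C_a)$ are known.

Suppose that $h(C_a)$ and $Q(c,a)$ are known for all $a<c$. Then $\mu=\mu(C_c)$ is found in time $O(N)$, and $L(C_c)$ is inconsistent iff $K(c,c)=1$. If it is consistent and $\mu$ is finite, then $Z(C_c)$ is inconsistent iff some $a<c$ satisfies
$$T(c,a)=1,\qquad h(C_a)=\mu,\qquad K(c,a)\vee Q(c,a)=1.$$
Indeed, $K(c,a)$ covers the clashes that involve $C_c$. The entry $Q(c,a)$ covers those between two other reachable components of height $\mu$, possibly equal, of which $a$ is the larger index. So Lemma 3.5 gives $h(C_c)$ in time $O(N)$.

It remains to have the entries of $Q$ ready when they are needed. We process an interval of indices recursively, starting with $\{1,\dots,N\}$. For a singleton $\{c\}$, compute $h(C_c)$ and row $c$ of $K'$. For a longer interval with lower half $J_1$ and upper half $J_2$:

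1. process $J_1$;
2. compute $Q$ on $J_2\times J_1$, by multiplying rows $J_2$ of $T$ with the transpose of rows $J_1$ of $K'$;
3. process $J_2$.

Singletons are processed in increasing order, so the rows of $K'$ used in step 2 are available. Each pair $a<c$ is separated by exactly one interval, and $Q(c,a)$ is computed there before $c$ is processed.

If the halves have length $s$, step 2 consists of $N/s$ products of $s\times s$ matrices. There are $N/(2s)$ such intervals. Since $\alpha>2$, the total cost is
$$O(N^2)+\sum_{s=1,2,4,\dots,N/2}O\big((N/s)^2s^\alpha\big)=O(N^\alpha).\qquad\square$$

**Proof of Proposition 3.8.** The network is acyclic. By Lemma 3.5, a node without successors has height $0$ or $\infty$, and hence all finite heights are at most $d$. It suffices to compute $V_1,\dots,V_{d+1}$, and we show how to get $V_{i+1}$ from $H_i$.

Let $\deg(v)$ count the arcs of $H_i$ that leave $v$ and the forbidden pairs that contain $v$. Call $v$ *heavy* if $\deg(v)>\theta$, where $\theta=m^{1/(d+1)}$, and *light* otherwise. There are $O(m/\theta)$ heavy nodes.

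For each heavy $x$, find the set $Y_x$ of nodes that form a forbidden pair with a member of $\mathrm{Reach}_{H_i}(x)$. Mark every node that reaches both $x$ and $Y_x$ in $H_i$. This takes three searches for each $x$, so $O(m^2/\theta)$ time in total.

For each light $v$, search from $v$ in $H_i$ through light nodes only, and mark $v$ if the visited set is inconsistent. The search visits $O(1+\deg(v)\theta^{d-1})$ nodes and spends $O(\theta)$ time at each. The total is $O(m\theta^d)$.

Every marked node is in $V_{i+1}$. Conversely, a node of $V_{i+1}$ has paths to both members of a forbidden pair. It is marked in the first phase if one of these paths contains a heavy node, and in the second phase otherwise. Both phases take time $O(m^{2-1/(d+1)})$. □

In the remaining proofs, $a\Rightarrow b$ abbreviates $\langle a,\mathsf{sc},b\rangle$, and in the reductions a term stands for its $c$-copy.

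**Proof of Proposition 3.11.** Call a digraph *$\ell$-layered* if its vertices are partitioned into $U_0,\dots,U_{\ell-1}$ and each arc leads from some $U_i$ to $U_{(i+1)\bmod\ell}$. For fixed $\ell$, deterministic colour coding [11] reduces the detection of an $\ell$-cycle to $O(\log m)$ layered instances of size $O(m)$. Triangle detection reduces to one 3-layered instance with $3n$ vertices. Splitting a layer into two copies joined by a matching raises $\ell$ by one. So we may assume that $\ell=2a+1$ with $a\ge2$.

Translate an arc $(v,w)$ with $v\in U_i$ into
$$v\Rightarrow w\ \text{ if } i<a,\qquad (v,\bot_{\mathsf c},w)\ \text{ if } i=a,\qquad w\Rightarrow v\ \text{ if } i>a.$$
Take new terms $z,y,e_0,e_1,e_2$. Add $z\Rightarrow u$ and $u\Rightarrow y$ for all $u\in U_0$. Also add $z\Rightarrow e_0$, $e_0\Rightarrow e_1$, $z\Rightarrow e_2$ and $(e_1,\bot_{\mathsf c},e_2)$.

The terms in $V_1$ are $z$ and the vertices of $U_0$ that lie on an $\ell$-cycle. As $a\ge2$, no arc of $H_1$ enters $U_a$, $U_{a+1}$ or $e_1$. Hence $V_2=\emptyset$, the graph is simple, and $h(z)=1$. By Lemma 3.9, $z\Rightarrow y$ is entailed iff some $u\in U_0$ belongs to $V_1$, that is, iff there is an $\ell$-cycle. The construction has linear size and adds five terms, which gives both parts. □

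**Proof of Theorem 3.12.**

*Membership.* Theorem 3.10 gives membership in P. Suppose that all finite heights are at most $B$. The relations $v\succeq u$, "$u$ and $u'$ clash" and $t\in L^+(u)$ are in NL. Let $Y(v,i)$ express $v\in V_i$. Then $Y(v,0)$ is true, and by Lemma 3.4
$$Y(v,i+1)=\bigvee_{u,u'}\Big([v\succeq u]\wedge[v\succeq u']\wedge[u,u'\text{ clash}]\wedge Y(u,i)\wedge Y(u',i)\Big).$$
The value $Y(v,B+1)$ is true iff $h(v)=\infty$. By Lemmas 3.3 and 3.9, a defeasible triple with source $s$ and target $t$ is entailed iff
$$Y(s,B+1)\ \vee\ \bigvee_{i\le B}\bigvee_u\Big(\neg Y(s,i+1)\wedge Y(u,i)\wedge[s\succeq u]\wedge[t\in L^+(u)]\Big).$$

For strict queries, the network of $G'$ differs from that of $G^{str}$ only in the forbidden singletons that come from $D_\infty$. By Lemma 2.1, a strict query is therefore a disjunction of an NL condition and polynomially many conditions of the form "an NL condition on $v$, and $Y(v,B+1)$".

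For $B=\lceil\log m\rceil^j$, the recurrence puts $O(B)$ layers of unbounded disjunctions and binary conjunctions on top of $\mathrm{SAC}^1$ circuits. So $Y$, restricted to $i\le B+1$, is in $\mathrm{SAC}^j$. By closure under complement, so is entailment. For constant $B$, the same formulas stay in NL, which is closed under conjunction, complement and existential quantification over nodes.

*Hardness.* Without disjointness triples all heights are 0, and entailment from a simple graph is reachability in an acyclic digraph. This is NL-hard.

For the other cases, consider circuits with levels $0,\dots,d$. The gates of level 0 are constants. A gate $g$ of level $t\ge1$ computes $\bigvee_{(a,b)\in P_g}(a\wedge b)$, where $P_g$ is a non-empty set of pairs of gates of level $t-1$.

A monotone circuit with constant inputs, binary conjunctions and depth at most $d$ is put in this form in logarithmic space. Make one copy of each gate for each level, write a single input $a$ as $a\wedge a$, let constants copy themselves, and set the other gates to false at level 0. Evaluating such circuits is thus P-hard [21]. With $d$ bounded by $O(\log^j)$ of the size, it is $\mathrm{SAC}^j$-hard: substitute the values of the input literals into the uniform circuit.

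Let $o$ be the output gate, at level $d$. Add a separate chain of true gates that ends in a gate $o'$ of level $d$. Take a term for each gate. For each $g$ and each $(a,b)\in P_g$, add a *gadget owned by $g$*, with new terms $x,x',e,e'$ and triples
$$g\Rightarrow x,\quad g\Rightarrow x',\quad x\Rightarrow a,\quad x'\Rightarrow b,\quad x\Rightarrow e,\quad x'\Rightarrow e',\quad (e,\bot_{\mathsf c},e').$$
A true constant owns one such gadget, without the triples $x\Rightarrow a$ and $x'\Rightarrow b$. A false constant owns none. Finally add $z\Rightarrow o$, $z\Rightarrow o'$ and $o\Rightarrow y$, for new terms $z,y$.

There are no strict arcs, so $L(u)$ consists of $u$ and the heads of the arcs leaving $u$. The clashing pairs are therefore those with one member in $\{x,e\}$ and the other in $\{x',e'\}$, for the same gadget. A node reaches both members of such a pair iff it reaches the owner. Since $h(x)\ge h(e)$ and $h(x')\ge h(e')$, Lemma 3.4 gives
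$$h(v)=\max\{1+\min(h(x),h(x')):\ v\text{ reaches the owner of the gadget of }x,x'\},$$
where the empty maximum is 0.

Hence true constants have height 1 and false constants height 0. In any other gadget, $x$ and $a$ reach the same owners, so $h(x)=h(a)$. Likewise $h(x')=h(b)$. For a gate $g$ of positive level we obtain
$$h(g)=\max_{(a,b)\in P_g}\max\{h(a),\ h(b),\ 1+\min(h(a),h(b))\}.$$
By induction, a gate of level $t$ has height at most $t+1$, with equality iff it is true. In particular, the graph is simple and $h(z)=h(o')=d+1$.

The only arc into $y$ leaves $o$, and it belongs to $H_{d+1}$ iff $o$ is true. By Lemma 3.9, $z\Rightarrow y$ is entailed iff the circuit evaluates to true. For part 2, add polynomially many unrelated defeasible $\mathsf{sc}$ triples so that $d+1\le\lceil\log m\rceil^j$. □
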